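# Noncommutative extensions of a graph parameter are not determined by countably many channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vrana showed that every extension of a point $f$ in the asymptotic spectrum of graphs to noncommutative graphs has an exponent, which gives its values on noiseless quantum channels. We ask how much further data is needed to single out an extension. Let $\alpha$ be an exponent that occurs for $f$. Assume either that it is not the smallest such exponent, or that $f$ is at most the $\alpha$th power of the projective rank of the complement. We prove that $f$ has $2^{2^{\aleph_0}}$ extensions with exponent $\alpha$, that no set of fewer than continuum many channels distinguishes all of them, and that some of them are not Lebesgue measurable along an explicit one-parameter family of channels. The assumption holds at every exponent $\alpha\ge1$ for the Lovász number, the complex fractional Haemers bound and the projective rank of the complement. In particular, the asymptotic spectrum of noncommutative graphs under unassisted cohomomorphisms is not metrizable.

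## 1 Introduction

The asymptotic spectrum of graphs $\Delta(\mathcal G,\le)$ consists of the normalized graph parameters that are additive, multiplicative and monotone under cohomomorphisms. Building on Strassen's theory [11], Zuiddam proved that it characterizes the Shannon capacity and, more generally, the asymptotic zero-error simulation of one classical channel by another [14]. For quantum channels, the place of graphs is taken by the noncommutative graphs of Duan, Severini and Winter [5]. They form a larger preordered semiring $\mathcal G_{\rm nc}$, studied by Li and Zuiddam [7].

Vrana [13] investigated the extensions of a point $f\in\Delta(\mathcal G,\le)$ to $\mathcal G_{\rm nc}$. Each extension takes the value $d^\alpha$ on the noiseless $d$-dimensional quantum channel, for some *exponent* $\alpha\ge1$. The exponents that occur for $f$ are called *admissible*, and they form a closed half-line unless there are none. An extendable parameter therefore has at least $\mathfrak c=2^{\aleph_0}$ extensions, one for each admissible exponent.

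The pair $(f,\alpha)$ describes an extension on all channels built from classical channels and noiseless quantum channels. This suggests a question that we have not found in the literature: *how much of an extension remains free once $f$ and $\alpha$ are fixed?* One might hope that a few more exponents, read off from a few more channels, would complete the description.

Related spectra give some reason for this hope. The asymptotic spectrum of graphs is uncountable [12], contains explicit continuous families [10], and describes a universal countable preorder [8], but it is compact and metrizable. Complex tensors depend on continuous parameters, as quantum channels do, yet their spectral points have Zariski-closed sublevel sets in each format [2]. We show that noncommutative graphs behave very differently.

**Results.** Let $\alpha$ be admissible for $f\in\Delta(\mathcal G,\le)$, and assume at least one of the following:

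- **(A)** some exponent $\alpha_0<\alpha$ is also admissible for $f$;
- **(B)** $f(G)\le\overline{\xi_f}(G)^\alpha$ for every graph $G$, where $\overline{\xi_f}$ is the projective rank of the complement.

We construct a family $(S_t)_{t\in\mathbb R}$ of noncommutative graphs on one Hilbert space, independent of $f$ and $\alpha$. Our main result (Theorem 4.3) provides numbers $c_0<c_1$ with the following property. For *any* partition of an algebraically independent set of reals into two parts, some extension $F$ of $f$ with exponent $\alpha$ satisfies $F(S_t)\le c_0$ on the first part and $F(S_t)=c_1$ on the second. Under the same assumption we deduce (Corollary 5.1):

- $f$ has exactly $2^{\mathfrak c}$ extensions with exponent $\alpha$;
- on any set of fewer than $\mathfrak c$ noncommutative graphs, two distinct such extensions agree;
- for some such extension, $t\mapsto F(S_t)$ is nowhere continuous and not Lebesgue measurable.

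Condition (B) holds for every $\alpha\ge1$ when $f\le\overline{\xi_f}$. This covers $\overline{\xi_f}$ itself, the Lovász number [9] and the Rényi points of Mghirbi and Douglas [10]. It also covers the complex fractional Haemers bound, since a projective representation of the complement is a subspace representation. The only case that we leave open is the smallest admissible exponent of a parameter violating (B).

The construction starts from the failure of multiplicativity of the minimum rank of matrix spaces, found by Cubitt, Harrow, Leung, Montanaro and Winter [4]. We place their construction in a family $(V_t)$ in which minimum ranks multiply for algebraically independent parameters, but fail to multiply for $V_s$ and $V_{-1/s}$. Tensoring with $V_{-1/s}$ then certifies that $S_s$ is a weak resource, without weakening the lower bound on the cost of simulating $S_t$ for independent $t$. The passage from one parameter value to generic ones follows an idea of Cubitt, Chen and Harrow [3].

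**Organization of this paper.** Section 2 fixes notation. Section 3 constructs the family and proves a rank estimate for it. Section 4 turns this estimate into extensions with prescribed behaviour. Section 5 derives the consequences, and Section 6 contains comments and open questions.

## 2 Preliminaries

### 2.1 Graphs and noncommutative graphs

Graphs are finite and simple, and Hilbert spaces are finite dimensional. We write $g\simeq g'$ for equal or adjacent vertices, $G[C]$ for an induced subgraph, and $\sqcup$ and $\boxtimes$ for the disjoint union and the strong product. The relation $H\le G$ means that there is a *cohomomorphism*, a map $\varphi:V(H)\to V(G)$ such that $h\not\simeq h'$ implies $\varphi(h)\not\simeq\varphi(h')$.

The number $\overline{\xi_f}(G)$ is the infimum of $D/n$ over all assignments of $n$-dimensional subspaces of $\mathbb C^D$ to the vertices, with $n\ge1$, such that the subspaces of $g$ and $g'$ are orthogonal whenever $g\not\simeq g'$.

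A *noncommutative graph* is a subspace $S\subseteq\mathcal B(\mathcal H)$ with $I\in S=S^*$. Each one is the confusability graph of a quantum channel (see [5]). We write $T\le S$ if there are finitely many linear maps $E_i$ from the Hilbert space of $T$ to that of $S$ such that $E_i^*SE_{i'}\subseteq T$ for all $i,i'$ and $\sum_iE_i^*E_i=I$. With $\oplus$, $\otimes$ and $\le$, the unitary equivalence classes of noncommutative graphs form the preordered semiring $\mathcal G_{\rm nc}$.

A graph $G$ is identified with $S_G=\operatorname{span}\{|g\rangle\langle g'|:g\simeq g'\}$, which respects the operations and the preorder. The edgeless graph on $n$ vertices becomes $\overline{\mathcal K_n}$. The noiseless quantum channel corresponds to $\mathcal I_d=\mathbb CI_d$. Every noncommutative graph on $\mathbb C^d$, $d\ge1$, satisfies $\overline{\mathcal K_1}\le S\le\mathcal I_d$.

It will be convenient to use a unit other than the identity. Suppose that $\tilde S$ and $\tilde T$ are self-adjoint operator spaces containing positive definite operators $Q$ and $P$, respectively. Then $S=Q^{-1/2}\tilde SQ^{-1/2}$ and $T=P^{-1/2}\tilde TP^{-1/2}$ are noncommutative graphs. Replacing $E_i$ by $Q^{-1/2}E_iP^{1/2}$ shows that $T\le S$ if and only if there are maps with
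$$E_i^*\tilde SE_{i'}\subseteq\tilde T\quad\text{for all }i,i',\qquad\sum_iE_i^*QE_i=P.\tag{1}$$

### 2.2 Asymptotic spectra and extensions

The asymptotic spectra $\Delta(\mathcal G,\le)$ and $\Delta(\mathcal G_{\rm nc},\le)$ are the sets of monotone semiring homomorphisms into $\mathbb R_{\ge0}$, with the topology of pointwise convergence. If $C_1,\dots,C_n$ partition $V(H)$, then $H\le\bigsqcup_iH[C_i]$. Hence every $f\in\Delta(\mathcal G,\le)$ satisfies
$$f(H)\le\sum_if(H[C_i]).\tag{2}$$

An *extension of $f$ with exponent $\alpha$* is an $F\in\Delta(\mathcal G_{\rm nc},\le)$ with $F(S_G)=f(G)$ for all $G$ and $F(\mathcal I_d)=d^\alpha$ for all $d$. We denote the set of these by $\Delta_{f,\alpha}$, so $\alpha$ is admissible when $\Delta_{f,\alpha}\ne\emptyset$. This set is defined by closed conditions, and its elements satisfy $0\le F(S)\le d^\alpha$ for $S\subseteq\mathcal B(\mathbb C^d)$. It is therefore a compact Hausdorff space. If $\alpha_0$ is admissible for $f$, then
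$$S_H\otimes\mathcal I_q\le S_G\otimes\mathcal I_d\quad\Longrightarrow\quad f(H)q^{\alpha_0}\le f(G)d^{\alpha_0}.\tag{3}$$

Algebraic independence is always meant over $\mathbb Q$, or equivalently over the algebraic numbers.

## 3 A one-parameter family

### 3.1 Matrix spaces

Let $M$ be the $6\times12$ matrix with columns indexed by $(\nu,j)\in\{0,1,2,3\}\times\{0,1,2\}$ whose row $k\in\{0,\dots,5\}$ is the normalized indicator vector of $\{(\nu,j):\nu+j=k\}$. Up to row scaling, $M$ describes the multiplication of a cubic polynomial by a quadratic one. Its rows are orthonormal. Complete them to an orthonormal basis of $\mathbb R^{12}$ with algebraic entries, and let $N$ be the matrix of the six new rows.

Let $X_\nu(t)$ be the $6\times3$ submatrix of $M+tN$ formed by the columns $(\nu,0),(\nu,1),(\nu,2)$, and put
$$V_t=\operatorname{span}_{\mathbb C}\{X_0(t),X_1(t),X_2(t),X_3(t)\}.$$
Orthonormality gives
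$$\sum_{\nu=0}^3X_\nu(s)X_\nu(t)^T=(M+sN)(M+tN)^T=(1+st)I_6.\tag{4}$$

The first lemma is the orthogonality argument of [4].

**Lemma 3.1.** *For $s\ne0$, the matrix $Z(s)=\sum_\nu X_\nu(-1/s)\otimes X_\nu(s)$ has rank at most $8$.*

*Proof.* The matrix has nine columns. It maps $\sum_j|j\rangle\otimes|j\rangle$ to the vectorization of $\sum_\nu X_\nu(-1/s)X_\nu(s)^T$, which is zero by (4). ∎

No such loss occurs for independent parameters, even when they are repeated. We use the main theorem of elimination theory [6, Section 14.1] in the following form. Consider polynomials in $(z,\gamma)$ that are homogeneous in $\gamma$ and have coefficients in a subfield $K\subseteq\mathbb C$. The set of complex $z$ for which they have a common zero $\gamma\ne0$ is the common zero set of some polynomials in $K[z]$.

**Lemma 3.2.** *Let $\tau_1,\dots,\tau_n$ be elements of an algebraically independent set, not necessarily distinct. For each $i$, let $X^{(i)}_\nu$ denote either $X_\nu(\tau_i)$ for all $\nu$, or $X_\nu(\tau_i)^T$ for all $\nu$. Then every nonzero $\gamma\in(\mathbb C^4)^{\otimes n}$ satisfies*
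$$\operatorname{rk}\sum_{\nu_1,\dots,\nu_n}\gamma_{\nu_1\dots\nu_n}X^{(1)}_{\nu_1}\otimes\dots\otimes X^{(n)}_{\nu_n}\ge3^n.\tag{5}$$

*Proof.* We first prove (5) with every $\tau_i$ replaced by $0$, by induction on $n$. The case $n=0$ is trivial. After transposing the whole matrix if necessary, we can write it as $\sum_\mu X_\mu(0)\otimes C_\mu$. Let $\nu$ be the largest index for which the slice $\gamma_{\nu,\cdot}$ is nonzero.

Column $j$ of $X_\mu(0)$ has a single nonzero entry, in row $\mu+j$. The block rows $\nu,\nu+1,\nu+2$ therefore form a block triangular matrix whose three diagonal blocks are nonzero multiples of $C_\nu$. Its rank is at least $3\operatorname{rk}C_\nu\ge3^n$.

Now replace the distinct numbers among the $\tau_i$ by variables $z_1,\dots,z_k$. Failure of (5) is the vanishing of all minors of order $3^n$. These minors are homogeneous in $\gamma$ and have algebraic coefficients. By elimination, the set of $z$ at which (5) fails for some $\gamma\ne0$ is cut out by polynomials with algebraic coefficients. This set does not contain $0$, so one of the polynomials is nonzero. That polynomial cannot vanish at a point with algebraically independent coordinates. ∎

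In particular, the four matrices $X_\nu(t)$ are linearly independent when $t$ is transcendental.

### 3.2 The noncommutative graphs

We enlarge the gap between $8/3$ and $3$ by taking a sixth tensor power. Put
$$a=2\,(8/3)^6,\qquad b=2\cdot3^6.$$
Since $1<a<720$ and $b=1458$, we have
$$2+2a<b.\tag{6}$$

Let $\mathcal H_0=(\mathbb C^6)^{\otimes6}\otimes\mathbb C^2$ and $\mathcal H_1=(\mathbb C^3)^{\otimes6}\otimes\mathbb C^2$, so that $\dim\mathcal H_1=b$. For $t\in\mathbb R$ and $\boldsymbol\nu\in\{0,1,2,3\}^6$, define
$$Y_{\boldsymbol\nu}(t)=X_{\nu_1}(t)\otimes\dots\otimes X_{\nu_6}(t)\otimes I_2:\mathcal H_1\to\mathcal H_0 .$$
These real matrices span $W_t=V_t^{\otimes6}\otimes I_2$. Thus the adjoint space $W_t^*$ equals the transposed space $W_t^T$.

**Definition 3.3.** On $\mathcal H_0\oplus\mathcal H_1$, let
$$\tilde S_t=\begin{pmatrix}\mathcal B(\mathcal H_0)&W_t\\W_t^*&\mathcal B(\mathcal H_1)\end{pmatrix},\qquad P_t=\begin{pmatrix}(1+t^2)^6I&Y_{\mathbf 0}(t)\\Y_{\mathbf 0}(t)^*&2I\end{pmatrix},$$
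where the four blocks of $\tilde S_t$ vary independently. We set $S_t=P_t^{-1/2}\tilde S_tP_t^{-1/2}$.

**Lemma 3.4.** *For every real $t$, the operator $P_t$ is positive definite, and $S_t$ is a noncommutative graph with $S_t\le\mathcal I_b$.*

*Proof.* Consider the following maps from $\mathcal H_0\oplus\mathcal H_1$ to $\mathcal H_1$:
$$\begin{pmatrix}Y_{\boldsymbol\nu}(t)^*&\delta_{\boldsymbol\nu,\mathbf 0}I\end{pmatrix}\quad(\boldsymbol\nu\in\{0,1,2,3\}^6),\qquad\begin{pmatrix}0&I\end{pmatrix}.$$
Any two of them satisfy $E^*E'\in\tilde S_t$. By (4), $\sum_{\boldsymbol\nu}Y_{\boldsymbol\nu}(t)Y_{\boldsymbol\nu}(t)^*=(1+t^2)^6I$. It follows that the maps have trivial common kernel and that $\sum E^*E=P_t$. Hence $P_t$ is a positive definite element of $\tilde S_t$, and (1) gives $S_t\le\mathcal I_b$. ∎

For a tuple $\mathbf t=(t_1,\dots,t_l)$, possibly empty, write $S_{\mathbf t}$, $\tilde S_{\mathbf t}$ and $P_{\mathbf t}$ for the corresponding tensor products. They act on the direct sum of the spaces $\mathcal H_x=\bigotimes_i\mathcal H_{x_i}$, where $x\in\{0,1\}^l$. We use $[x,x']$ for the block mapping $\mathcal H_{x'}$ to $\mathcal H_x$, and $\bar x$ for the word obtained by flipping every bit of $x$. The space $\tilde S_{\mathbf t}$ is the direct sum of its blocks, and $\tilde S_{\mathbf t}[x,x]=\mathcal B(\mathcal H_x)$.

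### 3.3 A rank estimate

Until the end of Section 4, fix disjoint sets $\Lambda_0,\Lambda_1\subseteq\mathbb R$ whose union $\Lambda$ is algebraically independent. Let $w(s)=a$ for $s\in\Lambda_0$ and $w(s)=b$ for $s\in\Lambda_1$. For $\mathbf s\in\Lambda^k$ and $y,y'\in\{0,1\}^k$, put
$$w(\mathbf s,y,y')=\prod_{\kappa:\,y_\kappa\ne y'_\kappa}w(s_\kappa).$$

**Lemma 3.5.** *Let $\mathbf t\in\Lambda_1^l$, $\mathbf s\in\Lambda^k$, $x\in\{0,1\}^l$ and $y,y'\in\{0,1\}^k$. For $p$ in a finite nonempty set, let*
$$A_p:\mathcal H_x\otimes\mathbb C^q\to\mathcal H_y\otimes\mathbb C^d,\qquad B_p:\mathcal H_{\bar x}\otimes\mathbb C^q\to\mathcal H_{y'}\otimes\mathbb C^d$$
*be linear maps satisfying*
$$A_p^*\big(\tilde S_{\mathbf s}[y,y']\otimes I_d\big)B_p\subseteq\tilde S_{\mathbf t}[x,\bar x]\otimes I_q,\qquad A_p^*\big(P_{\mathbf s}[y,y']\otimes I_d\big)B_p\ne0.\tag{7}$$
*Then there are a Hilbert space $\mathcal L$ and subspaces $L_p\subseteq\mathcal L$ of a common dimension $n\ge1$ such that*
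$$\frac{\dim\mathcal L}{n}\le\frac{d\,w(\mathbf s,y,y')}{q\,b^l},\tag{8}$$
*and $L_p\perp L_{p'}$ whenever $A_p^*(\mathcal B(\mathcal H_y)\otimes I_d)A_{p'}=0$. In particular, $qb^l\le d\,w(\mathbf s,y,y')$.*

*Proof.* For each $\kappa\in\{1,\dots,k\}$ we choose an auxiliary matrix space $R_\kappa$ and an element $Z_\kappa\in R_\kappa\otimes\tilde S_{s_\kappa}[y_\kappa,y'_\kappa]$.

1. If $y_\kappa=y'_\kappa$, let $R_\kappa=\mathbb C$ and $Z_\kappa=|v_\kappa\rangle\langle v_\kappa|$, where $v_\kappa\in\mathcal H_{y_\kappa}$ will be chosen below.
2. If $(y_\kappa,y'_\kappa)=(0,1)$ and $s_\kappa\in\Lambda_1$, let $R_\kappa=\mathbb C$ and $Z_\kappa=Y_{\mathbf 0}(s_\kappa)$. This matrix has rank at most $b$.
3. If $(y_\kappa,y'_\kappa)=(0,1)$ and $s=s_\kappa\in\Lambda_0$, let $R_\kappa=V_{-1/s}^{\otimes6}$ and
$$Z_\kappa=\sum_{\boldsymbol\nu}X_{\nu_1}(-1/s)\otimes\dots\otimes X_{\nu_6}(-1/s)\otimes Y_{\boldsymbol\nu}(s).$$
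Up to the order of the factors this is $Z(s)^{\otimes6}\otimes I_2$. By Lemma 3.1 its rank is at most $2\cdot8^6=3^6a$.

If $(y_\kappa,y'_\kappa)=(1,0)$, take the transposes of the choices in cases 2 and 3.

Let $e$ be the number of indices falling under case 3 or its transpose. Put $R=\bigotimes_\kappa R_\kappa$ and $Z=\bigotimes_\kappa Z_\kappa$, regarded as an element of $R\otimes\tilde S_{\mathbf s}[y,y']$. Then
$$\operatorname{rk}Z\le3^{6e}w(\mathbf s,y,y').\tag{9}$$
By (7),
$$D_p:=(I\otimes A_p)^*(Z\otimes I_d)(I\otimes B_p)\in R\otimes\tilde S_{\mathbf t}[x,\bar x]\otimes I_q,\tag{10}$$
where the unlabelled identities act on the auxiliary spaces.

We claim that the vectors $v_\kappa$ can be chosen so that every $D_p$ is nonzero. The entries of $D_p$ are polynomials in the real coordinates of these vectors, and there are finitely many $p$. It is therefore enough to show that no $D_p$ vanishes identically.

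Suppose that one does. The operators $|v\rangle\langle v|$ span the full matrix algebra. By multilinearity, $D_p$ remains zero when each $|v_\kappa\rangle\langle v_\kappa|$ is replaced by $P_{s_\kappa}[y_\kappa,y_\kappa]$. In case 3, the matrices $X_{\nu_1}(-1/s)\otimes\dots\otimes X_{\nu_6}(-1/s)$ are linearly independent. A suitable linear functional on $R_\kappa$ therefore sends $Z_\kappa$ to $Y_{\mathbf 0}(s)=P_s[0,1]$, and likewise in the transposed case. Applying these functionals gives $A_p^*(P_{\mathbf s}[y,y']\otimes I_d)B_p=0$, contrary to (7). This proves the claim.

Up to the order of the factors, the space in (10) is the tensor product of $I_{2^lq}$ with $6(e+l)$ spaces of the form $V_\tau$ or $V_\tau^T$. Their parameters lie in
$$\Lambda_1\cup\{-1/s:s\in\Lambda_0\}.$$
This set is algebraically independent, because $\Lambda_0$ and $\Lambda_1$ are disjoint and their union is algebraically independent. Lemma 3.2 gives
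$$\operatorname{rk}D_p\ge n:=3^{6e}b^lq.$$

Let $\Pi$ be the orthogonal projection onto the range of $Z$, and let $\mathcal L=\operatorname{ran}\Pi\otimes\mathbb C^d$. Then (8) follows from (9). Since $\Pi Z=Z$, the map $(\Pi\otimes I_d)(I\otimes A_p)$ has rank at least $\operatorname{rk}D_p$. Choose an $n$-dimensional subspace $L_p$ of its range.

Finally, $\Pi$ is a block matrix with entries in $\mathcal B(\mathcal H_y)$. If $A_p^*(\mathcal B(\mathcal H_y)\otimes I_d)A_{p'}=0$, then $(I\otimes A_p)^*(\Pi\otimes I_d)(I\otimes A_{p'})=0$, and so $L_p\perp L_{p'}$. ∎

## 4 Extensions with prescribed behaviour

We will assign a price to each graph, each noiseless quantum channel and each $S_t$ with $t\in\Lambda$, and consider the least price of simulating a given noncommutative graph. The next lemma extracts a spectral point from such a function. Its proof adapts the minimal seminorm argument of Berkovich [1, Section 1.2], followed by the binomial estimate familiar from the theory of asymptotic spectra.

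**Lemma 4.1.** *Let $\phi:\mathcal G_{\rm nc}\to\mathbb R_{\ge0}$ be monotone, subadditive and submultiplicative, with $\phi(\overline{\mathcal K_n})=n$ for all $n\ge0$. Let $\mathcal M$ be a set of nonzero elements that is closed under tensor products and contains $\overline{\mathcal K_n}$ for all $n\ge1$. If $\phi$ is multiplicative on $\mathcal M$, then there is an $F\in\Delta(\mathcal G_{\rm nc},\le)$ with $F\le\phi$ everywhere and $F=\phi$ on $\mathcal M$.*

*Proof.* Let $\Psi$ be the set of monotone, subadditive and submultiplicative functions $\psi$ with $0\le\psi\le\phi$ that agree with $\phi$ on $\mathcal M$. It contains $\phi$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $F$. Monotonicity gives $F(S)\ge1$ for $S\ne0$.

The function $F^\infty(S)=\lim_nF(S^{\otimes n})^{1/n}$ is monotone, submultiplicative, at most $F$, and equal to $\phi$ on $\mathcal M$. It is also subadditive. Indeed, for given $S,T$ and $\epsilon>0$ there is a constant $C$ such that, for all $n$,
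$$F\big((S\oplus T)^{\otimes n}\big)\le\sum_k\binom nkF(S^{\otimes k})F(T^{\otimes(n-k)})\le C\big(F^\infty(S)+F^\infty(T)+2\epsilon\big)^n.$$
Minimality gives $F^\infty=F$, and hence $F(S^{\otimes n})=F(S)^n$.

For $T\ne0$, the sequence $F(S\otimes T^{\otimes n})/F(T)^n$, $n\ge0$, is nonincreasing. Its limit $F_T(S)$ is a monotone, subadditive and submultiplicative function of $S$, and $F_T\le F$. Whenever $F_T$ agrees with $\phi$ on $\mathcal M$, minimality forces the sequence to be constant, so that
$$F(S\otimes T)=F(S)F(T)\quad\text{for all }S.\tag{11}$$
This applies first to $T\in\mathcal M$. Consequently, for arbitrary $T\ne0$ and $S\in\mathcal M$ we have $F(S\otimes T^{\otimes n})=F(S)F(T)^n$. Thus $F_T$ agrees with $\phi$ on $\mathcal M$ for every $T\ne0$, and (11) holds in general.

Finally, $\overline{\mathcal K_{\binom nk}}\otimes S^{\otimes k}\otimes T^{\otimes(n-k)}$ is a direct summand of $(S\oplus T)^{\otimes n}$. Applying $F$ and summing over $k$ gives
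$$(F(S)+F(T))^n\le(n+1)F(S\oplus T)^n.$$
Taking $n$th roots and letting $n\to\infty$ shows that $F$ is superadditive, hence additive. ∎

Now let $\alpha$ be admissible for $f$, and fix one of the conditions (A), (B) that holds. Define
$$(c_0,c_1)=\begin{cases}(2a^\beta,\ 2b^\beta)&\text{in case (A), where }\beta=\alpha-\alpha_0,\\(2+2a^\alpha,\ b^\alpha)&\text{in case (B).}\end{cases}\tag{12}$$
In both cases $c_0<c_1$. In case (B) this follows from (6) and $2+2a^\alpha\le(2+2a)^\alpha$. Put $c(s)=c_0$ on $\Lambda_0$ and $c(s)=c_1$ on $\Lambda_1$, and let $c(\mathbf s)=\prod_\kappa c(s_\kappa)$ for tuples.

**Proposition 4.2.** *Let $\mathbf t\in\Lambda_1^l$ and $\mathbf s_j\in\Lambda^{k_j}$. If*
$$S_{\mathbf t}\otimes S_H\otimes\mathcal I_q\le\bigoplus_jS_{\mathbf s_j}\otimes S_{G_j}\otimes\mathcal I_{d_j},$$
*where the direct sum is finite, then*
$$c(\mathbf t)f(H)q^\alpha\le\sum_jc(\mathbf s_j)f(G_j)d_j^\alpha.\tag{13}$$

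*Proof.* In case (B) we may assume that all entries of all $\mathbf s_j$ lie in $\Lambda_0$. Indeed, Lemma 3.4 lets us replace a factor $S_s$ with $s\in\Lambda_1$ by $\mathcal I_b$, and this does not change the right-hand side of (13).

In either case, (1) provides maps $E_i$ such that
$$E_i^*\Big(\bigoplus_j\tilde S_{\mathbf s_j}\otimes S_{G_j}\otimes\mathcal I_{d_j}\Big)E_{i'}\subseteq\tilde S_{\mathbf t}\otimes S_H\otimes\mathcal I_q,\tag{14}$$
$$\sum_iE_i^*\Big(\bigoplus_jP_{\mathbf s_j}\otimes I\otimes I_{d_j}\Big)E_i=P_{\mathbf t}\otimes I\otimes I_q.\tag{15}$$
For $h\in V(H)$ and $g\in V(G_j)$, denote the corresponding blocks of $E_i$ by
$$E_i(j,y,g\mid x,h):\mathcal H_x\otimes\mathbb C^q\to\mathcal H_y\otimes\mathbb C^{d_j}.$$
The block of (15) in row $(x,h)$ and column $(\bar x,h)$ reads
$$\sum_{i,j,g,y,y'}E_i(j,y,g\mid x,h)^*\big(P_{\mathbf s_j}[y,y']\otimes I_{d_j}\big)E_i(j,y',g\mid\bar x,h)=P_{\mathbf t}[x,\bar x]\otimes I_q.$$
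The right-hand side is nonzero, since $Y_{\mathbf 0}(t)\ne0$ for transcendental $t$.

For each pair $p=(x,h)$, fix one nonzero term on the left. Write $j(p),g(p),y(p),y'(p)$ for its indices, and write the term itself as $A_p^*(P_{\mathbf s_j}[y,y']\otimes I_{d_j})B_p$. By (14), the maps $A_p,B_p$ satisfy (7).

Suppose that $p=(x,h)$ and $p'=(x',h')$ have the same indices $j$ and $y$, and that $g(p)\simeq g(p')$. Applying (14) to $\mathcal B(\mathcal H_y)\otimes|g(p)\rangle\langle g(p')|\otimes I_{d_j}$ gives
$$A_p^*\big(\mathcal B(\mathcal H_y)\otimes I_{d_j}\big)A_{p'}\subseteq\begin{cases}\tilde S_{\mathbf t}[x,x']\otimes I_q&\text{if }h\simeq h',\\ \{0\}&\text{if }h\not\simeq h'.\end{cases}\tag{16}$$

*Case (B).* We use only the pairs with $x=(0,\dots,0)$, and identify them with the vertices of $H$. Partition these vertices according to $(j,y,y')$.

Apply Lemma 3.5 to a nonempty class $C$. Let $H'$ be the graph on $C$ in which $h\not\simeq h'$ exactly when $L_h\perp L_{h'}$. By (16), the map $h\mapsto(g(h),h)$ is a cohomomorphism from $H[C]$ to $G_j\boxtimes H'$. Condition (B) and (8) give
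$$f(H[C])\le f(G_j)\,\overline{\xi_f}(H')^\alpha\le f(G_j)\left(\frac{d_j\,w(\mathbf s_j,y,y')}{qb^l}\right)^\alpha.$$
Moreover,
$$\sum_{y,y'}w(\mathbf s_j,y,y')^\alpha=(2+2a^\alpha)^{k_j}=c(\mathbf s_j),\qquad b^{l\alpha}=c(\mathbf t).$$
Summing over the classes and using (2) proves (13).

*Case (A).* We use all pairs $p=(x,h)$, regarded as the vertices of $\hat H=\overline{K_{2^l}}\boxtimes H$. For $m=1,\dots,l$, take vectors of the form
$$u_{m,0}=v_m\otimes(1,\theta_m)\in\mathcal H_0,\qquad u_{m,1}=v'_m\otimes(-\theta_m,1)\in\mathcal H_1,$$
with $\theta_m$ real, and put $u_x=\bigotimes_mu_{m,x_m}$. The factor $I_2$ in $W_t$ ensures that
$$\langle u_x|\,\tilde S_{\mathbf t}[x,x']\,|u_{x'}\rangle=0\quad\text{for }x\ne x'.\tag{17}$$

For each fixed $x$, the vectors $u_x$ span $\mathcal H_x$ as the parameters vary. Since $A_p\ne0$, the polynomial expression $A_p(|u_x\rangle\otimes I_q)$ does not vanish identically. We can therefore fix the parameters so that it is nonzero for all $p$ at once. Then choose $\eta_p\in\mathcal H_{y(p)}$ such that
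$$U_p=(\langle\eta_p|\otimes I_{d_{j(p)}})\,A_p\,(|u_x\rangle\otimes I_q)\ne0.$$
By (16), $U_p^*U_p$ is a multiple of $I_q$. After rescaling $\eta_p$ we may assume that $U_p$ is an isometry.

Partition $V(\hat H)$ according to $(j,y)$, and let $C$ be a nonempty class. Let $p,p'\in C$ satisfy $g(p)\simeq g(p')$. Then (16) and (17) show that $U_p^*U_{p'}$ is a multiple of $I_q$, and that it is zero when $p\not\simeq p'$ in $\hat H$. Hence the maps $|g(p)\rangle\langle p|\otimes U_p$, which have the form used in [13, Lemma 3.5], witness
$$S_{\hat H[C]}\otimes\mathcal I_q\le S_{G_j}\otimes\mathcal I_{d_j}.$$
By (3),
$$f(\hat H[C])q^{\alpha_0}\le f(G_j)d_j^{\alpha_0}.$$

Lemma 3.5, applied to any single element of $C$, also gives
$$qb^l\le d_j\prod_\kappa w(s_{j,\kappa}),$$
because $w\ge1$. Multiply the previous inequality by the $\beta$th power of this one:
$$b^{l\beta}f(\hat H[C])q^\alpha\le f(G_j)d_j^\alpha\prod_\kappa w(s_{j,\kappa})^\beta.$$
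For each $j$ there are at most $2^{k_j}$ classes. Summing over the classes, and using (2) together with $f(\hat H)=2^lf(H)$, proves (13). ∎

**Theorem 4.3.** *Let $\alpha$ be admissible for $f\in\Delta(\mathcal G,\le)$. Assume (A) or (B), and let $c_0<c_1$ be given by (12). For any disjoint sets $\Lambda_0,\Lambda_1\subseteq\mathbb R$ with algebraically independent union, there is an extension $F$ of $f$ with exponent $\alpha$ such that*
$$F(S_t)\le c_0\quad(t\in\Lambda_0),\qquad F(S_t)=c_1\quad(t\in\Lambda_1).$$

*Proof.* For $S\in\mathcal G_{\rm nc}$, define
$$\phi(S)=\inf\Big\{\sum_jc(\mathbf s_j)f(G_j)d_j^\alpha\ :\ S\le\bigoplus_jS_{\mathbf s_j}\otimes S_{G_j}\otimes\mathcal I_{d_j}\Big\},$$
where the sums are finite and the tuples have entries in $\Lambda$. The infimum is finite because $S\le\mathcal I_d$ for some $d$. The function $\phi$ is monotone. Taking direct sums and tensor products of simulations shows that it is subadditive and submultiplicative. Also $\phi(0)=0$, and $\phi(S_t)\le c_0$ for $t\in\Lambda_0$.

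Let $\mathcal M$ consist of the elements $S_{\mathbf t}\otimes S_H\otimes\mathcal I_q$ in which $H$ is nonempty, $q\ge1$, and $\mathbf t$ has entries in $\Lambda_1$. Proposition 4.2 and the trivial simulation give
$$\phi(S_{\mathbf t}\otimes S_H\otimes\mathcal I_q)=c(\mathbf t)f(H)q^\alpha.$$
Thus Lemma 4.1 applies. The resulting spectral point agrees with $\phi$ on graphs, on every $\mathcal I_q$, and on $S_t$ for $t\in\Lambda_1$. On $S_t$ with $t\in\Lambda_0$ it is at most $c_0$. ∎

## 5 The set of extensions with a fixed exponent

**Corollary 5.1.** *Let $\alpha$ be admissible for $f\in\Delta(\mathcal G,\le)$, and assume (A) or (B).*

1. *The set $\Delta_{f,\alpha}$ has cardinality $2^{\mathfrak c}$.*
2. *For every set $\mathcal T$ of fewer than $\mathfrak c$ noncommutative graphs, two distinct elements of $\Delta_{f,\alpha}$ agree on $\mathcal T$.*
3. *The space $\Delta_{f,\alpha}$ is not metrizable.*
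4. *For some $F\in\Delta_{f,\alpha}$, the function $t\mapsto F(S_t)$ is nowhere continuous and not Lebesgue measurable.*

*Proof.* Let $\Lambda$ be a transcendence basis of $\mathbb R$. It has cardinality $\mathfrak c$. Theorem 4.3 gives a different extension for each subset $\Lambda_0\subseteq\Lambda$, with $\Lambda_1=\Lambda\setminus\Lambda_0$. On the other hand $|\mathcal G_{\rm nc}|\le\mathfrak c$, so there are at most $\mathfrak c^{\mathfrak c}=2^{\mathfrak c}$ real functions on $\mathcal G_{\rm nc}$. This proves the first statement.

By the same theorem, the $\mathfrak c$ continuous functions $F\mapsto F(S_t)$, $t\in\Lambda$, have pairwise distance at least $c_1-c_0$ in the uniform norm of $C(\Delta_{f,\alpha})$. Every dense subset of this Banach space therefore has at least $\mathfrak c$ elements.

If the evaluations at $\mathcal T$ separated the points of $\Delta_{f,\alpha}$, then the polynomials in them with rational coefficients would be dense, by the Stone–Weierstrass theorem. There are fewer than $\mathfrak c$ such polynomials, which proves the second statement. The third follows because the continuous functions on a compact metrizable space form a separable Banach space.

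For the last statement we use Bernstein's construction. There are $\mathfrak c$ uncountable closed subsets of $\mathbb R$, each of cardinality $\mathfrak c$. Well-order them so that each has fewer than $\mathfrak c$ predecessors. From each set in turn, choose two new numbers so that all numbers chosen so far remain algebraically independent. This is possible because fewer than $\mathfrak c$ reals are algebraic over the previous choices. Put one of the two numbers in $\Lambda_0$ and the other in $\Lambda_1$.

Let $F$ be given by Theorem 4.3. Both $\{t:F(S_t)\le c_0\}$ and its complement meet every uncountable closed set. Neither can then contain a compact set of positive measure, so they are not Lebesgue measurable. Since $\Lambda_0$ and $\Lambda_1$ are both dense, the function is nowhere continuous. ∎

By [13, Theorem 3.4], every exponent above an admissible one is admissible. Hence every $f\in\Delta(\mathcal G,\le)$ has either no extensions or exactly $2^{\mathfrak c}$ of them, with no further assumption. Since the Lovász number has extensions, $\Delta(\mathcal G_{\rm nc},\le)$ has cardinality $2^{\mathfrak c}$ and is not metrizable.

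These extensions also give an obstruction to simulation. Two generic members of the family, however close their parameters, are separated by a fixed positive rate of quantum communication, even when classical communication is free.

**Corollary 5.2.** *Let $s,t$ be distinct algebraically independent real numbers. If $G$ is any graph and*
$$S_t^{\otimes n}\le S_s^{\otimes n}\otimes S_G\otimes\mathcal I_d,$$
*then $d\ge(9/8)^{6n}$.*

*Proof.* The exponent $\alpha_0=1$ is admissible for the Lovász number $\vartheta$ [13, Proposition 3.7]. Apply Theorem 4.3 in case (A), with $\alpha=1+\beta$, $\Lambda_0=\{s\}$ and $\Lambda_1=\{t\}$. This gives
$$(2b^\beta)^n\le(2a^\beta)^n\,\vartheta(G)\,d^{1+\beta}.$$
Taking $\beta$th roots and letting $\beta\to\infty$ yields $d\ge(b/a)^n=(9/8)^{6n}$. ∎

## 6 Comments

(i) We do not know whether Corollary 5.1 holds at the smallest admissible exponent of every extendable $f$. At that exponent, our proof needs (B) to convert the subspaces of Lemma 3.5 into a bound on $f$.

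(ii) The sixth tensor power serves only to obtain (6), which is needed only in case (B). In case (A), the same proof works with $W_t=V_t\otimes I_2$, $a=16/3$ and $b=6$, and with $1+t^2$ in place of $(1+t^2)^6$ in $P_t$. The resulting noncommutative graphs act on $\mathbb C^{18}$.

(iii) The family $(S_t)$ is explicit, and Proposition 4.2 is a finite-dimensional statement. The axiom of choice is used to obtain the extensions and the large sets of parameters. Our results do not exclude a manageable description of the extensions that are continuous on each Grassmannian.

(iv) Our argument compares ranks with the dimension of the available noiseless quantum channel, so it does not apply when unlimited entanglement is free. It would be interesting to know whether the entanglement-assisted asymptotic spectrum of noncommutative graphs [7] is metrizable.
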